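\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\T}{\mathbb T}
\newcommand{\Sym}{\mathfrak S}

\begin{document}

\title{Existence and nonexistence of minimization-free Arimoto-Blahut algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under linear constraints, a step of the Arimoto-Blahut algorithm contains a convex minimization. Hayashi proposed to remove it by changing the Bregman divergence, but the resulting iterates can leave the feasible set. We ask whether some divergence gives steps that are both feasible and in closed form. For probability distributions, we construct such a divergence for all linear constraints, with monotone $O(1/t)$ convergence. For rate-distortion theory at a prescribed distortion, a step has polynomial cost. For quantum states, we prove a Galois-theoretic obstruction that applies to all Bregman divergences at once. In quantum rate-distortion theory in dimension $d\ge3$, a step composed of arithmetic, exponentials, logarithms and spectral decompositions must diagonalize a matrix of size at least $\binom{2d-2}{d-1}$. The same holds for every iteration, Bregman or not, whose error bound is independent of the distortion measure, as Blahut's is.
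\end{abstract}

\begin{IEEEkeywords}
Arimoto-Blahut algorithm, Bregman divergence, mixture family, quantum rate-distortion, Galois group
\end{IEEEkeywords}

\section{Introduction}
The algorithms of Arimoto \cite{Arimoto} and Blahut \cite{Blahut} combine three properties. Each step is a closed formula. Each iterate is feasible and no worse than the previous one. The error after $t$ steps is at most $(\log n)/t$ for an alphabet of size $n$, whatever the channel or the distortion measure is.

The method has been extended to quantum states \cite{RISB} and to mixture families, i.e., sets of distributions or states defined by linear constraints \cite{H23,Hmix,HL}. On a mixture family the first property is lost, because each step calls for an $e$-projection, which is itself a convex minimization. For classical rate-distortion theory at a prescribed distortion, the papers \cite{H23,CBA} solve it by an inner loop. In quantum rate-distortion theory, the constraint on the marginal state needs an inner loop even when the slope is fixed, and the paper \cite{HSF2} points out the difficulty of finding an analog of Blahut's algorithm. The inner minimization is still present in recent work \cite{LH}. The primal-dual method of \cite{HSF1} avoids it, but gives up feasibility, and its error bound involves the Lagrange multipliers.

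Hayashi \cite{H24} observed that the relative entropy can be replaced by any Bregman divergence, and proposed to choose one whose projection is a closed formula. He gave such a choice for distributions and suggested the same remedy for quantum states. With this choice, however, the iterates can have negative entries. The objective function then has to be extended artificially, and the convergence conditions are not verified for the extension. The following question therefore remains. Is there a Bregman divergence whose steps are closed formulas and range exactly over the given mixture family?

We show that the answer separates the classical case from the quantum case.

First, such a divergence exists for every mixture family of distributions (Theorem \ref{TV}). It gives monotone $O(1/t)$ convergence with the step size of the original algorithm. For rate-distortion theory at a prescribed distortion, we give a second construction in which a step has polynomial cost. The search for the multiplier is replaced by one sort and one quadratic equation (Theorem \ref{TR}).

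Second, as our main result, we show that no choice of divergence achieves this in quantum rate-distortion theory (Theorems \ref{TO} and \ref{TQ}). We allow any fixed number of arithmetic operations, exponentials, logarithms and case distinctions, with arbitrary real constants. We also allow the solution of algebraic equations of degree at most $N$, which includes the diagonalization of $N\times N$ matrices. For a source of dimension $d\ge3$, we prove that $N\ge\binom{2d-2}{d-1}$. For four qubits, the states have size $256$, while $N\ge155{,}117{,}520$. Below this degree, no iteration of any kind has an error bound independent of the distortion observable. We obtain exponential bounds also for measurements, for correlation matrices, and for a prescribed distortion.

Third, we determine the order of the least possible $N$ for a fixed number $k$ of general constraints on $n$-dimensional states, provided that a pure state is feasible. It is $n^{k+1}$ (Theorems \ref{TG} and \ref{TU}). A single general energy constraint already forces $N\ge n(n-1)$ for $n\ge3$.

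Galois theory has long been used to show that the \emph{solution} of a given optimization problem has no formula in radicals. Examples include geometric problems \cite{Bajaj}, semidefinite programs \cite{NRS} and a problem on Gaussian states \cite{KK}. A model with roots of bounded degree appears in \cite{BDEG}. These results do not answer our question, because the divergence is unspecified and may be transcendental, and because a step need not solve any algebraic problem. Our argument rests on the fact that a step solves a semidefinite program in the limit of a large linear term. We show that this limit cannot create new algebraic complexity, by using the logarithmic-exponential series of \cite{DMM1,DMM2}. We then compute the relevant Galois groups in all dimensions by the monodromy method of Harris \cite{Harris}.

The paper proceeds as follows. Section \ref{S2} fixes the setting, and Section \ref{S3} states two general theorems. Sections \ref{S4} and \ref{S5} give the classical constructions. Section \ref{S6} treats quantum states. Sections \ref{S7}, \ref{S8} and \ref{S9} contain the deferred proofs. Section \ref{S10} discusses the scope of the results.

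\section{Potentials and explicit maps}\label{S2}
\subsection{Mixture family}
Let $E$ be $\R^n$ or the space of $n\times n$ Hermitian matrices, with the usual inner product. A state is a probability vector or a density matrix, respectively. A mixture family is a set
\begin{align}
\cM=\{\eta \text{ a state}\mid \langle A_j,\eta\rangle=0,\ j=1,\ldots,k\},\label{MF}
\end{align}
where $A_1,\ldots,A_k\in E$ are linearly independent. Nonzero right-hand sides are absorbed into the $A_j$. We write $\cM^\circ$ for the set of elements of full support, and assume that it is nonempty whenever it is used. The support function of $\cM$ is
\begin{align}
h_{\cM}(C):=\max_{\eta\in\cM}\langle C,\eta\rangle .
\end{align}

As in \cite{RISB,Hmix,HL}, we minimize $\cG(\eta)=\langle\eta,\Omega(\eta)\rangle$, where $\Omega:\cM^\circ\to E$ satisfies
\begin{align}
0\le\langle\eta,\Omega(\eta)-\Omega(\eta')\rangle\le\gamma D(\eta\|\eta')\label{AB}
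\end{align}
with the relative entropy $D$ and a constant $\gamma>0$. Adding a linear function to $\cG$ does not affect \eqref{AB}. The mutual information of a bipartite state $\rho$ with fixed first marginal has $\Omega(\rho)=\log\rho-\log(\rho_R\otimes\rho_B)$. The middle term of \eqref{AB} is then $D(\rho\|\rho')-D(\rho_B\|\rho'_B)$, so that \eqref{AB} holds with $\gamma=1$.

\subsection{Potential}
\begin{definition}
A \emph{potential} of a compact convex set $\cM\subset E$ is a differentiable convex function $\phi:E\to\R$ such that the closure of $\nabla\phi(E)$ is $\cM$. We put $\eta(\theta):=\nabla\phi(\theta)$ and
\begin{align}
D^\phi(\theta\|\theta'):=\langle\eta(\theta),\theta-\theta'\rangle-\phi(\theta)+\phi(\theta').
\end{align}
\end{definition}

Every Bregman divergence on $\cM$ gives a potential. Indeed, let $F$ be a closed strictly convex function on $\cM$ that is finite on the relative interior. Then
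\begin{align}
\phi(\theta)=\max_{\eta\in\cM}\ \langle\theta,\eta\rangle-F(\eta)\label{LT}
\end{align}
is a potential, and $\eta(\theta)$ is the maximizer. The evaluation of $\eta(\theta)$ is the $e$-projection of \cite{H24}, and the algorithm of that paper takes the form of Algorithm \ref{AL}.

\begin{algorithm}
\caption{Arimoto-Blahut algorithm with a potential $\phi$}\label{AL}
\begin{algorithmic}
\STATE Set $\theta^{[1]}:=0$.
\FOR{$t=1,2,\ldots$}
\STATE $\eta^{[t]}:=\nabla\phi(\theta^{[t]})$,\quad $\theta^{[t+1]}:=\theta^{[t]}-\frac1\gamma\Omega(\eta^{[t]})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}
A potential of a mixture family is \emph{admissible with radius $\kappa$} when $\nabla\phi(E)=\cM^\circ$, the values of $\phi-h_{\cM}$ lie in an interval of length $\kappa$, and
\begin{align}
D(\eta(\theta)\|\eta(\theta'))\le D^\phi(\theta\|\theta')\quad\text{for all }\theta,\theta'.\label{DOM}
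\end{align}
\end{definition}
The conventional algorithm takes the negative entropy as $F$, which gives an admissible potential with radius $\log n$.

\subsection{Explicit map}
\begin{definition}
A \emph{formula of degree $N$} is a finite expression built from real variables and real constants by the following operations:
\begin{enumerate}
\item addition, subtraction, multiplication and division;
\item the real functions $\exp$ and $\log$;
\item the real or imaginary part of the $j$-th root, in lexicographic order, of a monic complex polynomial of degree at most $N$, where the real and imaginary parts of the coefficients are formulas.
\end{enumerate}
An undefined operation returns $0$. A map is \emph{explicit of degree $N$} when there is a finite list of such formulas for which, at every input, each output coordinate equals the value of some formula in the list.
\end{definition}

No condition is imposed on the rule that selects the formula, so that all finite case distinctions are covered. Compositions of explicit maps of degree $N$ are explicit of degree $N$. Square roots, sorting and linear algebra of any fixed size have degree $1$. The spectral decomposition, exponential, logarithm and real powers of Hermitian matrices of size at most $N$ have degree $N$.

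We denote by $N(\cM)$ the least $N$ such that some potential of $\cM$ has an explicit gradient of degree $N$. Table \ref{TB} collects our results on this number.

\begin{table}[t]
\caption{Least degree of a minimization-free step}\label{TB}
\centering
\begin{tabular}{|l|c|c|}
\hline
Family $\cM$ & $N(\cM)$ & Theorem\\ \hline
distributions, any constraints & $1$ & \ref{TV}\\ \hline
correlation matrices, $d\ge3$ & $\ge\binom{2d-2}{d-1}$ & \ref{TC}\\ \hline
fixed marginal; measurements, $d\ge3$ & $\ge\binom{2d-2}{d-1}$ & \ref{TQ}\\ \hline
fixed marginal and fidelity, $d\ge4$ & $\ge\binom{2d-4}{d-2}$ & \ref{TQ}\\ \hline
$k$ general constraints, $k$ fixed & $\Theta(n^{k+1})$ & \ref{TG}, \ref{TU}\\
(with a feasible pure state) & & \\ \hline
\end{tabular}
\end{table}

\section{Convergence and the Galois obstruction}\label{S3}
The first theorem shows that an admissible potential is all that the algorithm needs. It is a version of the known bounds of \cite{H24,BBT}, and we include its short proof in Section \ref{S7}.

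\begin{theorem}\label{TA}
Assume \eqref{AB}, and let $\phi$ be admissible with radius $\kappa$. Then the iterates of Algorithm \ref{AL} lie in $\cM^\circ$, the values $\cG(\eta^{[t]})$ do not increase, and
\begin{align}
\cG(\eta^{[t+1]})-\inf_{\cM^\circ}\cG\le\frac{\gamma\kappa}{t}.\label{RATE}
\end{align}
\end{theorem}

The obstruction is expressed by the support function alone. We write $\Sym_\delta$ for the symmetric group.

\begin{definition}\label{DB}
A compact convex semialgebraic set $\cM\subset E$ has an \emph{$\Sym_\delta$-branch} when there are a linear map $\iota:\R^m\to E$ and an open ball $U\subset\R^m$ with the following property. The function $v(c):=h_{\cM}(\iota c)$ is analytic on $U$, and is a root of a polynomial over $\C(c_1,\ldots,c_m)$ with degree $\delta$ and Galois group $\Sym_\delta$.
\end{definition}

\begin{theorem}\label{TO}
Assume that $\cM$ has an $\Sym_\delta$-branch with $\delta\ge5$.
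\begin{enumerate}
\item[(i)] We have $N(\cM)\ge\delta$.
\item[(ii)] Let $\cG_0$ be a bounded function on $\cM$, and put
\begin{align}
\cT(C):=\inf_{\eta\in\cM}\ \cG_0(\eta)-\langle C,\eta\rangle .
\end{align}
Let $\cT_1,\cT_2,\ldots:E\to\R$ be explicit of degree less than $\delta$. Then, for almost every $c\in U$, the element $C=\iota c$ satisfies
\begin{align}
\liminf_{s\to\infty}\frac{|\cT_t(sC)-\cT(sC)|}{s}>0\quad\text{for all }t.\label{LIN}
\end{align}
\end{enumerate}
\end{theorem}

Part (i) assumes neither admissibility nor any convergence rate. In part (ii), $\cT_t(C)$ can be the estimate of the optimal value after $t$ explicit steps of an arbitrary algorithm. The algorithm may use momentum, auxiliary variables, infeasible iterates and a different rule at each step. The bound \eqref{RATE} is independent of $C$, whereas \eqref{LIN} says that no number of steps of degree less than $\delta$ gives even a finite error bound independent of $C$. Theorem \ref{TO} is proved in Section \ref{S8}.

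\section{Application to mixture families of distributions}\label{S4}
In this section and the next, the states are probability vectors. Let $E_0$ be the linear space parallel to the affine hull of $\cM$.

\begin{lemma}\label{LH}
Let $\phi$ be a convex $C^2$ function on $E$ such that the values of $\phi-h_{\cM}$ lie in an interval of length $\kappa$. Assume that, at every point, $\nabla^2\phi$ is positive definite on $E_0$ and
\begin{align}
\nabla^2\phi\le\diag(\nabla\phi).\label{HES}
\end{align}
Then $\phi$ is an admissible potential with radius $\kappa$.
\end{lemma}
\begin{IEEEproof}
Since $\phi-h_{\cM}$ is bounded, the Legendre transform $\phi^*$ has domain $\cM$. Hence $\nabla\phi$ takes values in $\cM$, and $\phi$ is affine along $E_0^\perp$. By \cite[Theorem 26.5]{Rock} and the inverse function theorem, $\nabla\phi$ is a diffeomorphism from $E_0$ onto $\cM^\circ$. The second derivative of $\phi^*$ at $\eta=\nabla\phi(\theta)$ in a direction $w\in E_0$ is
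\begin{align}
\sup_{u\in E}\ 2\langle u,w\rangle-\langle u,\nabla^2\phi(\theta)u\rangle\ \ge\ \sum_i\frac{w_i^2}{\eta_i}.
\end{align}
Thus $\phi^*(\eta)-\sum_i\eta_i\log\eta_i$ is convex on $\cM^\circ$. The nonnegativity of its Bregman divergence is \eqref{DOM}.
\end{IEEEproof}

The first construction uses exponential weights on the vertices, a device familiar in online learning \cite{KWK}.

\begin{theorem}\label{TV}
Let $\mathcal V$ be the vertex set of the polytope $\cM$. Then
\begin{align}
\phi(\theta):=\log\sum_{p\in\mathcal V}e^{\langle\theta,p\rangle}\label{VP}
\end{align}
is admissible with radius $\log|\mathcal V|\le(k+1)\log n$. In particular, $N(\cM)=1$.
\end{theorem}
\begin{IEEEproof}
We have $0\le\phi-h_{\cM}\le\log|\mathcal V|$ and $|\mathcal V|\le\binom n{k+1}$. The gradient and the Hessian of $\phi$ are the mean and the covariance of a random vertex $p$ with weights proportional to $e^{\langle\theta,p\rangle}$. The covariance is positive definite on $E_0$. Every probability vector satisfies $pp^T\le\diag(p)$, and taking the mean gives \eqref{HES}.
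\end{IEEEproof}

The vertices are listed once, before the iteration starts. For the channel capacity under one cost constraint, each step then evaluates $O(n^2)$ exponentials.

\section{Application to rate-distortion theory}\label{S5}
\subsection{Formulation}
Let $P$ be a positive distribution on $m$ source letters, and let $r(x,y)$ be a distortion function with $n$ reproduction letters. We minimize the mutual information over
\begin{align}
\cM=\Big\{p\ \Big|\ \sum_yp(x,y)=P(x),\ \langle r,p\rangle=\bar r\Big\}.
\end{align}
We assume that $\bar r$ lies strictly between the least and the greatest attainable distortion. This polytope can have exponentially many vertices, so that \eqref{VP} is not suitable.

We rescale $r$ and $\bar r$ so that distinct values within each row $r_x:=r(x,\cdot)$ differ by at least $1$. Let $L$ be the largest number of distinct values in a row, and let $\Lambda\ge1$ be the largest difference within a row. Put $\beta:=1+4\log n$.

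\begin{theorem}\label{TR}
The family $\cM$ has an admissible potential with radius $8\beta L\Lambda$ whose gradient is computed exactly by $O(mLn^2+mL\log(mL))$ arithmetic operations, comparisons, exponentials and logarithms. Hence Algorithm \ref{AL} with $\gamma=1$ is feasible and monotone, and attains the rate-distortion function within $8\beta L\Lambda/t$ after $t$ steps.
\end{theorem}

We construct a potential in which the Lagrange multiplier $\tau$ enters only through $e^{\tau}$ and $e^{-\tau}$, whatever the distortion values are.

\subsection{Potential for one source letter}
Fix a row $r_x$, with distinct values $a_0<\cdots<a_l$ and gaps $g_j:=a_j-a_{j-1}\ge1$. Let $K_j$ be the set of distributions $w$ with $\langle r_x,w\rangle=a_j$. Its vertex set $\mathcal V_j$ has at most $n^2$ elements, each with at most two nonzero entries. For $\theta\in\R^n$, we define
\begin{align}
S_j(\theta)&:=\log\sum_{w\in\mathcal V_j}e^{\langle\theta,w\rangle}-\beta\sum_{i=1}^j i g_i,\\
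s_j(\theta)&:=\frac{S_j(\theta)-S_{j-1}(\theta)}{g_j},\\
\chi_x(\theta)&:=S_0(\theta)+\sum_{j=1}^l g_j\,\ell(s_j(\theta)),
\end{align}
where $\ell(s):=\max(s,0)+\frac12e^{-|s|}$. The function $\ell$ is $C^2$, and $\ell''(s)=\frac12e^{-|s|}$.

\begin{lemma}\label{LR}
We have $0\le\nabla^2\chi_x\le8\diag(\nabla\chi_x)$, and the kernel of $\nabla^2\chi_x$ consists of the constant vectors. The values of $\chi_x(\theta)-\max_y\theta_y$ lie in an interval of length $\beta L\Lambda$ that does not depend on $x$.
\end{lemma}
\begin{IEEEproof}
Put $h_j:=h_{K_j}(\theta)$. The maximum of $\langle\theta,w\rangle$ under $\langle r_x,w\rangle=a$ is concave in $a$. Hence $(h_j-h_{j-1})/g_j$ does not increase with $j$. It differs from $s_j+\beta j$ by at most $2\log n$. Therefore
\begin{align}
s_j-s_{j+1}\ge\beta-4\log n=1.\label{SEP}
\end{align}
Put $s_0:=\infty$, $s_{l+1}:=-\infty$ and $w_j:=\nabla S_j\in K_j$. Then
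\begin{align}
\nabla\chi_x=\sum_{j=0}^l\lambda_jw_j,\qquad\lambda_j:=\ell'(s_j)-\ell'(s_{j+1}).\label{GR}
\end{align}
Since $\log\ell''$ is $1$-Lipschitz, \eqref{SEP} yields
\begin{align}
\lambda_j\ge(1-e^{-1})\max\{\ell''(s_j),\ell''(s_{j+1})\}.\label{LAM}
\end{align}
For $u\in\R^n$, we have
\begin{align}
\langle u,\nabla^2\chi_xu\rangle={}&\sum_{j=0}^l\lambda_j\langle u,\nabla^2S_ju\rangle\notag\\
&+\sum_{j=1}^l\frac{\ell''(s_j)}{g_j}\langle u,w_j-w_{j-1}\rangle^2.\label{H2}
\end{align}
Put $q_j:=\sum_yw_j(y)u_y^2$. As in Theorem \ref{TV}, $\langle u,\nabla^2S_ju\rangle\le q_j$. Also, $\langle u,w_j-w_{j-1}\rangle^2\le2q_j+2q_{j-1}$. By \eqref{LAM}, the value \eqref{H2} is at most $(1+\frac4{1-e^{-1}})\sum_j\lambda_jq_j\le8\sum_j\lambda_jq_j$, which is the required bound.

All $\lambda_j$ are positive. Hence \eqref{H2} vanishes exactly when $\langle u,\cdot\rangle$ takes one common value on all $K_j$. Every point mass lies in some $K_j$, so this means that $u$ is constant.

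Finally, \eqref{SEP} gives $S_0+\sum_jg_j\max(s_j,0)=\max_jS_j$, while $\max_jh_j=\max_y\theta_y$. Thus
\begin{align}
-\beta(L-1)\Lambda\le\chi_x(\theta)-\max_y\theta_y\le2\log n+\tfrac\Lambda2\le\beta\Lambda .
\end{align}
\end{IEEEproof}

\subsection{Proof of Theorem \ref{TR}}
For $\theta=(\theta_x)_x\in\R^{m\times n}$, we define
\begin{align}
\phi_0(\theta):=\min_{\tau\in\R}\ \tau\bar r+\sum_xP(x)\chi_x(\theta_x-\tau r_x).\label{P0}
\end{align}
We now attach the index $x$ to the quantities of each row. The shift $\theta_x\to\theta_x-\tau r_x$ subtracts $\tau a_{x,j}$ from $S_{x,j}$. It therefore leaves $w_{x,j}$ unchanged and subtracts $\tau$ from $s_{x,j}$. The minimizer in \eqref{P0} is the solution of
\begin{align}
\sum_xP(x)\Big(a_{x,0}+\sum_jg_{x,j}\,\ell'(s_{x,j}(\theta_x)-\tau)\Big)=\bar r.\label{EQ}
\end{align}
The left-hand side has a negative derivative, and it runs from the greatest to the least distortion. Hence the solution exists and is unique, and $\phi_0$ is a convex $C^2$ function. Its Hessian satisfies
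\begin{align}
\langle u,\nabla^2\phi_0u\rangle=\min_{b\in\R}\sum_xP(x)\langle u_x-br_x,\nabla^2\chi_x(u_x-br_x)\rangle,\notag
\end{align}
and $\nabla\phi_0=(P(x)\nabla\chi_x)_x$, where the derivatives of $\chi_x$ are taken at $\theta_x-\tau r_x$. The choice $b=0$ gives $\nabla^2\phi_0\le8\diag(\nabla\phi_0)$. If the minimum is $0$, then each $u_x-br_x$ is constant, so that $u\in E_0^\perp$.

By linear programming duality, replacing $\chi_x$ by $\max_y$ in \eqref{P0} gives $h_{\cM}$. Hence the values of $\phi_0-h_{\cM}$ lie in an interval of length $\beta L\Lambda$. By Lemma \ref{LH}, $\phi(\theta):=8\phi_0(\theta/8)$ is admissible with radius $8\beta L\Lambda$.

It remains to count the operations. All $w_{x,j}$ and $s_{x,j}$ are obtained in $O(mLn^2)$ operations. We sort the $s_{x,j}$. On each of the intervals into which they divide $\R$, equation \eqref{EQ} has the form $b_0+b_1e^{-\tau}-b_2e^{\tau}=\bar r$. Cumulative sums give the coefficients for all intervals in $O(mL)$ operations, and the values at the end points identify the interval containing the solution. There, \eqref{EQ} is an equation of degree at most two in $e^\tau$. The gradient then follows from \eqref{GR}.\hfill\IEEEQED

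\section{Application to quantum states with linear constraints}\label{S6}
\subsection{Correlation matrices}
All our branches come from pure states, by means of the following lemma.

\begin{lemma}\label{LP}
Let the family \eqref{MF} contain a pure state $\psi\psi^\dagger$ such that $A_1\psi,\ldots,A_k\psi$ are linearly independent over $\R$. For Hermitian $C$ near $\psi\psi^\dagger$, the value $h_{\cM}(C)$ is attained at a pure state $\psi_C\psi_C^\dagger$ that depends analytically on $C$ and equals $\psi\psi^\dagger$ at $C=\psi\psi^\dagger$. Moreover, there are real $\tau_j$ with
\begin{align}
\Big(h_{\cM}(C)I+\sum_j\tau_jA_j-C\Big)\psi_C=0.\label{KKT}
\end{align}
\end{lemma}
\begin{IEEEproof}
Near $\psi\psi^\dagger$, the feasible pure states form an analytic manifold. For $C=\psi\psi^\dagger$, the function $\Tr C\rho$ has a nondegenerate maximum on it at $\psi\psi^\dagger$. By the implicit function theorem, this critical point continues analytically in $C$. Its Lagrange multipliers $(\lambda,\tau)$ are close to $(1,0)$, and $S:=\lambda I+\sum_j\tau_jA_j-C$ annihilates $\psi_C$. Since $S$ is singular and close to $I-\psi\psi^\dagger$, we have $S\ge0$. Thus $\Tr C\rho=\lambda-\Tr S\rho\le\lambda$ on $\cM$, with equality at $\psi_C\psi_C^\dagger$.
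\end{IEEEproof}

Let $\cC_d$ be the set of $d\times d$ positive semidefinite Hermitian matrices with unit diagonal. Then $\cC_d/d$ is a mixture family, and Lemma \ref{LP} applies to $\psi=\mathbf 1/\sqrt d$, where $\mathbf 1=(1,\ldots,1)^T$. The diagonal of $C$ only adds a constant to $\Tr CG$ on $\cC_d$. Hence, for Hermitian $C$ with zero diagonal near $C_0:=\mathbf 1\mathbf 1^T-I$, we have
\begin{align}
h_{\cC_d}(C)=z(C)^\dagger Cz(C),\quad|z_i(C)|=1,\label{ZC}
\end{align}
with an analytic map $z$ such that $z(C_0)=\mathbf 1$.

\begin{theorem}\label{TC}
For $d\ge3$, the function \eqref{ZC} on any sufficiently small ball around $C_0$ is an $\Sym_\delta$-branch of $\cC_d$ with $\delta=\binom{2d-2}{d-1}$.
\end{theorem}
The proof is given in Section \ref{S9}.

\subsection{Quantum rate-distortion theory}
Let $R$ and $B$ be $d$-dimensional systems, and let $\sigma$ be a state of full rank on $R$, with eigenbasis $|i\rangle$. The entanglement-assisted rate-distortion problem minimizes the mutual information over one of the families
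\begin{align}
\cM_\sigma&:=\{\rho_{RB}\ge0\mid\Tr_B\rho_{RB}=\sigma\},\\
\cM_{\sigma,\bar r}&:=\{\rho\in\cM_\sigma\mid\Tr\Delta\rho=\bar r\},
\end{align}
where $\Delta$ is the distortion observable \cite{H23,HSF2}. In the first case, a multiple of $\Tr\Delta\rho$ is added to the objective function. The set $\cM_\sigma$ is linearly isomorphic to the set of quantum channels.

For a unitary $O$, we put $\Psi_O:=\sum_i\sigma^{1/2}|i\rangle\otimes O|i\rangle$ and $\Delta(O):=\Psi_O^\dagger\Delta\Psi_O$. We call $\bar r$ \emph{regular} when it is the value of $\Delta(\cdot)$ at some noncritical point. A polynomial function on the unitary group has finitely many critical values. Hence all but finitely many levels between $\min_O\Delta(O)$ and $\max_O\Delta(O)$ are regular.

\begin{theorem}\label{TQ}
\begin{enumerate}
\item[(a)] For $d\ge3$, the family $\cM_\sigma$ has an $\Sym_\delta$-branch with $\delta=\binom{2d-2}{d-1}$. So does the set of POVMs with $d$ outcomes on $\C^d$.
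\item[(b)] For $d\ge4$, every $\Delta$ and every regular $\bar r$, the family $\cM_{\sigma,\bar r}$ has an $\Sym_\delta$-branch with $\delta=\binom{2d-4}{d-2}$. For the entanglement fidelity distortion $\Delta=I-\Psi_I\Psi_I^\dagger$, every $\bar r\in(0,1)$ is regular.
\end{enumerate}
Hence both conclusions of Theorem \ref{TO} hold for these sets.
\end{theorem}
\begin{IEEEproof}
Choose orthonormal bases $(e_i)$ of $R$ and $(f_i)$ of $B$, and an integer $d'\le d$. For $\rho\in\cM_\sigma$, put $J:=(\sigma^{-1/2}\otimes I)\rho(\sigma^{-1/2}\otimes I)$ and
\begin{align}
G(\rho)_{ij}:=(e_i\otimes f_i)^\dagger J(e_j\otimes f_j),\quad i,j\le d'.
\end{align}
The matrix $G(\rho)$ is positive semidefinite, and its diagonal entries are at most $1$ because $\Tr_BJ=I$. Raising them to $1$ gives an element of $\cC_{d'}$. Hence every $C$ with zero diagonal satisfies
\begin{align}
\Tr CG(\rho)\le h_{\cC_{d'}}(C).\label{UP}
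\end{align}
For $|z_1|=\cdots=|z_d|=1$, let $\rho_z\in\cM_\sigma$ be the pure state with vector $\sum_iz_i\sigma^{1/2}e_i\otimes f_i$. Then $G(\rho_z)_{ij}=z_i\bar z_j$. We take the adjoint of the linear map $G$ as $\iota$.

(a) Let $d'=d$. By \eqref{ZC}, $\rho_{z(C)}$ attains equality in \eqref{UP} for $C$ near $C_0$. Thus $h_{\cM_\sigma}(\iota C)=h_{\cC_d}(C)$ there, and Theorem \ref{TC} applies.

For POVMs, let $Z:=\diag(e^{2\pi \mathrm{i}j/d})_j$. The linear map $(M_y)_y\mapsto\sum_yZ^{-y}M_yZ^y$ sends POVMs into $\cC_d$. It is onto, since $G\in\cC_d$ is the image of the POVM $(Z^yGZ^{-y}/d)_y$. Its adjoint serves as $\iota$.

(b) Let $O$ be a noncritical point with $\Delta(O)=\bar r$. Rank-one projections span the Hermitian matrices. Hence there is a unit vector $f_d$ such that $\Delta(\exp(\mathrm{i}\alpha f_df_d^\dagger)O)$ has a nonzero derivative at $\alpha=0$. We complete $f_d$ to a basis $(f_i)$ and put $e_i:=\overline{O^\dagger f_i}$, so that $\Psi_O=\sum_i\sigma^{1/2}e_i\otimes f_i$. By the implicit function theorem, for all phases $z_1,\ldots,z_{d-1}$ near $1$, there is a phase $z_d$ with $\rho_z\in\cM_{\sigma,\bar r}$. With $d'=d-1$, equality in \eqref{UP} is therefore attained within $\cM_{\sigma,\bar r}$ for $C$ near $C_0$. Theorem \ref{TC} applies again.

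For the last claim, let $O_\alpha$ be the circulant unitary with eigenvalues $e^{\mathrm{i}\nu_j\alpha}$, where $\nu_j:=j-\frac{d-1}2$ and $0\le j<d$. Its diagonal entries are all equal, so that $\Psi_I^\dagger\Psi_{O_\alpha}=\frac1d\sum_j\cos\nu_j\alpha$. On $(0,2\pi/d)$, this function decreases from $1$ to $0$ with a negative derivative. Hence $\Delta(O_\alpha)$ passes through every level in $(0,1)$ with a nonzero derivative.
\end{IEEEproof}

\subsection{General constraints}
We define
\begin{align}
\delta(n,k):=\sum_{l=0}^{n-1}\sum_{j=0}^k\binom kj\binom lj\binom l{k-j}.
\end{align}
For example, $\delta(n,1)=n(n-1)$ and $\delta(n,2)=n(n-1)^2$. The terms with $j=0$ give $\delta(n,k)\ge\binom n{k+1}$. This number is a Hermitian version of the algebraic degree of semidefinite programming, and we derive it by projective duality as in \cite{NRS}.

\begin{theorem}\label{TG}
Let $1\le k\le2n-3$. For all $(A_1,\ldots,A_k)$ outside a proper algebraic subset, the family \eqref{MF} has an $\Sym_{\delta(n,k)}$-branch whenever it contains a pure state.
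\end{theorem}
\begin{IEEEproof}
We first allow complex matrices $A_j$. Let $\Sigma\cong\mathbb P^{n-1}\times\mathbb P^{n-1}$ be the projective variety of rank-one matrices. By Bertini's theorem, for general $A=(A_j)$, the hyperplanes $\Tr A_j\rho=0$ cut $\Sigma$ transversally in a smooth irreducible variety $Y_A$. Consider the top Chern number of the first jet bundle of $\mathcal O(1)$ on $Y_A$. When it is nonzero, the dual variety of $Y_A$ is an irreducible hypersurface $\{Q_A=0\}$ whose degree is that number \cite[Chapter 2, Section 3]{GKZ}.

Let $a,b$ be the hyperplane classes of the two factors. By the Euler sequences, the jet bundle of $\Sigma$ has total Chern class
\begin{align}
\frac{(1+a)^n(1+b)^n}{1+a+b}=\sum_{i\ge0}(ab)^i\big((1+a)(1+b)\big)^{n-1-i}.\label{CH}
\end{align}
The jet bundle of $Y_A$ has the restriction of this class, because the conormal bundle of $Y_A$ in $\Sigma$, twisted by $\mathcal O(1)$, is trivial. The Chern number is thus the coefficient of $(ab)^{n-1}$ in $(a+b)^k$ times \eqref{CH}. This coefficient is $\delta:=\delta(n,k)>0$.

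We call $(A,H)$ good when $Q_A(H)\ne0$ and $Q_A(C-\lambda H)$, as a polynomial in $\lambda$, has Galois group $\Sym_\delta$ over $\C(C)$. For each $A$ as above, a general $H$ is good. Indeed, a general plane section of the hypersurface is an irreducible curve, and its projection from a general point has only simple branching. The monodromy group of this projection is transitive and generated by transpositions, so it is $\Sym_\delta$, and it is a subgroup of the group in question.

Goodness means that the variety of pairs of $C$ and an ordering of the $\delta$ distinct roots is irreducible, which is a constructible condition on $(A,H)$. Hence the good pairs contain a dense Zariski open set. They are invariant under $(A,H)\mapsto(gA,gH)$ for $g\in GL_n(\C)$. Therefore $(A,I)$ is good for general $A$, and so for general Hermitian $A$, since the Hermitian tuples are Zariski dense.

Now let $\psi\psi^\dagger\in\cM$. A Hermitian matrix defines a hyperplane tangent to $\Sigma$ at $\psi\psi^\dagger$ exactly when it annihilates $\psi$. Transversality therefore gives the hypothesis of Lemma \ref{LP}. By \eqref{KKT}, the hyperplane $C-h_{\cM}(C)I$ is tangent to $Y_A$. Thus $Q_A(C-h_{\cM}(C)I)=0$ for $C$ near $\psi\psi^\dagger$.
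\end{IEEEproof}

In the situation of Theorem \ref{TG}, transversality shows that $0$ is an interior point of the image of the states under $(\Tr A_j\,\cdot)_j$. Hence $\cM^\circ$ is nonempty, and the next theorem shows that the lower bound has the right order for fixed $k$. It has no computational use, since its root operation performs the minimization itself.

\begin{theorem}\label{TU}
Every quantum mixture family with $\cM^\circ\ne\emptyset$ has an admissible potential whose gradient is explicit of degree $(2n)^{k+1}$.
\end{theorem}
\begin{IEEEproof}
Take $F(\rho)=-4\Tr\sqrt\rho$ in \eqref{LT}. This function is bounded, and its infinite slope at singular states places the maximizer in $\cM^\circ$. The function $-4\sqrt x-x\log x$ is convex on $(0,1]$. Hence the associated trace function is convex, which gives \eqref{DOM}. Thus $\phi$ is admissible.

The maximizer is $4S^{-2}$, where $S=\sum_{j=0}^k\tau_jA_j-\theta>0$ and $A_0:=I$. Here $\tau$ is the critical point of $\tau_0+4\Tr S^{-1}$, whose Hessian is positive definite. After multiplication by $(\det S)^2$, it is a nondegenerate solution of $k+1$ polynomial equations of degree at most $2n$. By B\'ezout's theorem, there are at most $N:=(2n)^{k+1}$ such solutions for each complex $\theta$. Hence every irreducible variety of matrices $\theta$ has a dense open subset on which each $\tau_j$ is a root of a monic polynomial of degree at most $N$ with coefficients rational in $\theta$. Induction on the dimension of the variety gives a finite list of formulas.
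\end{IEEEproof}

\section{Proof of Theorem \ref{TA}}\label{S7}
For $\eta=\eta(\theta)$, the definition of $D^\phi$ and the update rule give
\begin{align}
&D^\phi(\theta\|\theta^{[t]})-D^\phi(\theta\|\theta^{[t+1]})-D^\phi(\theta^{[t+1]}\|\theta^{[t]})\notag\\
&=\tfrac1\gamma\langle\eta^{[t+1]}-\eta,\Omega(\eta^{[t]})\rangle.
\end{align}
Combining this with \eqref{AB} and \eqref{DOM}, we obtain
\begin{align}
\cG(\eta^{[t+1]})&\le\langle\eta^{[t+1]},\Omega(\eta^{[t]})\rangle+\gamma D^\phi(\theta^{[t+1]}\|\theta^{[t]})\notag\\
&\le\cG(\eta)+\gamma D^\phi(\theta\|\theta^{[t]})-\gamma D^\phi(\theta\|\theta^{[t+1]}).\notag
\end{align}
The choice $\theta=\theta^{[t]}$ shows monotonicity. Summation then gives $t(\cG(\eta^{[t+1]})-\cG(\eta))\le\gamma D^\phi(\theta\|0)$. Finally, $D^\phi(\theta\|0)\le h_{\cM}(\theta)-\phi(\theta)+\phi(0)\le\kappa$, and $\eta$ ranges over $\cM^\circ$.\hfill\IEEEQED

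\section{Proof of Theorem \ref{TO}}\label{S8}
\subsection{Preparation}
Every formula is definable in the real exponential field $\R_{\exp}$. We use the following known facts.

(F1) The structure $\R_{\exp}$ is o-minimal and has analytic cell decomposition \cite{Wilkie,DM}. In particular, a definable function of one variable has a limit in $[-\infty,\infty]$ at $\infty$. A definable set of positive measure contains a ball. A definable function on a ball is analytic on a smaller ball.

(F2) For a field $\K$ of characteristic $0$ and an ordered abelian group $\mathfrak G$, let $\K((\mathfrak G))$ be the field of Hahn series with coefficients in $\K$ and monomials in $\mathfrak G$. It is Henselian, and the degree of a finite extension is the product of the residue degree and the ramification index \cite{EP}. When $\mathfrak G$ is divisible, the ramification index is $1$. In that case, if all polynomials of degree at most $N$ split over $\K$, the same is true over $\K((\mathfrak G))$.

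(F3) The field $\T$ of logarithmic-exponential series is an elementary extension of $\R_{\exp}$, and it is a subfield of a Hahn field $\R((\mathfrak M))$ \cite{DMM1,DMM2}. It contains an element $X>\R$ such that $X,\log X,\log\log X,\ldots$ are monomials greater than $1$. Call a series purely large when all its monomials exceed $1$. Every $f\in\T$ is uniquely $u+a+\epsilon$, with $u\in\T$ purely large, $a\in\R$ and $\epsilon$ infinitesimal. The monomials are exactly the exponentials of the purely large elements of $\T$. For infinitesimal $\epsilon$, the values $\exp\epsilon$ and $\log(1+\epsilon)$ are given by their Taylor series.

\subsection{Limit of a formula}
\begin{lemma}\label{LL}
Let $\K$ be a subfield of $\R$ that is closed under the operations of degree $N$. Let $g(s)$ be a formula of degree $N$ with constants in $\K$. Then $\lim_{s\to\infty}g(s)\in\K\cup\{\pm\infty\}$.
\end{lemma}
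\begin{IEEEproof}
Let $\mathfrak G_0$ be the group generated by the rational powers of $X,\log X,\log\log X,\ldots$. We define recursively
\begin{align}
\mathbb F_l&:=\T\cap\K((\mathfrak G_l)),\\
\mathfrak G_{l+1}&:=\{e^u\mid u\in\mathbb F_l\text{ purely large}\}.
\end{align}
Each $\mathbb F_l$ is a field and each $\mathfrak G_l$ is a divisible group. We have $\mathfrak G_0\subset\mathfrak G_1$, so that both sequences increase. We claim that $\mathbb F:=\bigcup_l\mathbb F_l$ is closed under the operations of degree $N$ in $\T$.

For $f=u+a+\epsilon\in\mathbb F_l$, we have $e^f=e^ue^ae^\epsilon\in\mathbb F_{l+1}$. A positive $f\in\mathbb F_l$ has the form $a\mathfrak m(1+\epsilon)$ with $a\in\K$, $\epsilon\in\mathbb F_l$ and $\mathfrak m\in\mathfrak G_l\subset\mathfrak G_{l+1}$. Then $\log\mathfrak m\in\mathbb F_l$, and so $\log f\in\mathbb F_l$. A monic polynomial of degree at most $N$ over $\mathbb F_l(\mathrm i)$ splits over $\K(\mathrm i)((\mathfrak G_l))$ by (F2). It also splits over $\T(\mathrm i)$, since $\T$ is real closed. Both fields lie in $\C((\mathfrak M))$, so the roots lie in their intersection $\mathbb F_l(\mathrm i)$. This proves the claim.

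Hence $g(X)\in\mathbb F$, and all its coefficients belong to $\K$. By (F1), the limit of $g$ exists. Suppose that it is a real number $a$. For each real $\varepsilon>0$, there is a real $s_0$ such that $|g(s)-a|<\varepsilon$ for all $s>s_0$. This first-order statement holds in $\T$ as well, and it applies to $s=X$. Thus $g(X)-a$ is infinitesimal, and $a$ is the constant coefficient of $g(X)$.
\end{IEEEproof}

\subsection{Algebraic functions given by formulas}
The next lemma is a form of the classical theorem of Abel and Liouville; see \cite{Kh}.

\begin{lemma}\label{LA}
Let $v$ be an $\Sym_\delta$-branch on $U$, with $\delta\ge5$ and $\delta>N$. A formula $g$ of degree $N$ agrees with $v$ only on a set of measure zero.
\end{lemma}
\begin{IEEEproof}
Assume the contrary. Since $v$ is semialgebraic, (F1) gives a ball on which $g=v$, all subformulas of $g$ are analytic, and each of them is positive, negative or identically zero. We obtain a tower
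\begin{align}
\C(c)=\mathbb E_0\subset\mathbb E_1\subset\cdots\subset\mathbb E_q\ni v
\end{align}
of fields of complex-valued meromorphic functions on this ball. Here $\mathbb E_{j+1}=\mathbb E_j(y)$, where $y$ is a root of a polynomial of degree at most $N$ over $\mathbb E_j$, or $y=e^f$, or $y=\log f$ with $f\in\mathbb E_j$. For the third operation, we adjoin the root and then its conjugate. All these fields are closed under partial derivatives, and their constants are $\C$.

Let $Q$ be the polynomial of Definition \ref{DB}. We show by induction that its Galois group over $\mathbb E_j$ contains the alternating group $\mathfrak A_\delta$. If $y$ is transcendental over $\mathbb E_j$, the group does not change. Let $y$ be algebraic of degree $l$. If $y=\log f$, all conjugates of $y$ have the same derivatives. Then $ly$ differs from the trace of $y$ by a constant, and $y\in\mathbb E_j$. If $y=e^f$, all conjugates have the same logarithmic derivatives. Then $y^l$ is a constant multiple of the norm of $y$, and the extension is cyclic. In every algebraic case, the Galois closure $\mathbb E'$ of $\mathbb E_{j+1}/\mathbb E_j$ therefore has a group $\Gamma$ that is cyclic or of order at most $N!$.

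The group of $Q$ over $\mathbb E'$ is a normal subgroup of its group over $\mathbb E_j$, and the quotient is a quotient of $\Gamma$. A normal subgroup of $\mathfrak A_\delta$ or $\Sym_\delta$ is trivial or contains $\mathfrak A_\delta$. In the trivial case, $\Gamma$ would have a nonabelian quotient of order at least $\delta!/2>N!$, which is impossible. This completes the induction. Hence $Q$ is irreducible over $\mathbb E_q$, in contradiction with $v\in\mathbb E_q$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{TO}}
\noindent{\bf Step 1:}\quad Let $\Phi(c,s)$ be explicit of degree $N<\delta$. We show that
\begin{align}
\liminf_{s\to\infty}|\Phi(c,s)-v(c)|>0\quad\text{for almost all }c\in U.\label{GAP}
\end{align}
Let $g_1,\ldots,g_q$ be the formulas of $\Phi$. Consider all formulas of degree $N$ in $c$ whose constants are rational or occur in some $g_j$. There are countably many of them. Their values at a point $c$ form a field $\K_c$ that is closed under the operations of degree $N$. By Lemma \ref{LA}, $v(c)\notin\K_c$ for almost all $c$. By Lemma \ref{LL}, each $g_j(c,s)$ tends to an element of $\K_c\cup\{\pm\infty\}$. Since $\Phi(c,s)$ always equals one of the $g_j(c,s)$, we obtain \eqref{GAP}.

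\noindent{\bf Step 2:}\quad We prove (i). Let $\phi$ be a potential. Convexity gives $\langle sC-\theta,\eta(sC)-\eta(\theta)\rangle\ge0$ for all $C,\theta$. Hence, for $s>0$,
\begin{align}
h_{\cM}(C)\ge\langle C,\eta(sC)\rangle\ge\langle C,\eta(\theta)\rangle-\frac{\|\theta\|\,{\rm diam}\,\cM}{s}.\notag
\end{align}
The points $\eta(\theta)$ are dense in $\cM$. Thus $\Phi(c,s):=\langle\iota c,\eta(s\iota c)\rangle$ tends to $v(c)$ for every $c$. By Step 1, $\nabla\phi$ is not explicit of degree less than $\delta$.

\noindent{\bf Step 3:}\quad We prove (ii). Since $\cG_0$ is bounded, $-\cT(s\iota c)/s$ tends to $v(c)$. We apply \eqref{GAP} to $-\cT_t(s\iota c)/s$ for each $t$, and remove the countably many exceptional null sets. This gives \eqref{LIN}.\hfill\IEEEQED

\section{Proof of Theorem \ref{TC}}\label{S9}
\subsection{Preparation}
Put $e:=d-1$ and $m:=d(d-1)$. Let $V=\C^m$ be the space of complex matrices $c$ with zero diagonal. Let $T:=(\C^\times)^d/\C^\times$, with Lie algebra $\mathfrak t:=\C^d/\C\mathbf 1$. For $z\in T$ and $u\in\mathfrak t$, we define
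\begin{align}
f_c(z):=\sum_{i\ne j}c_{ij}\frac{z_j}{z_i},\quad
\xi_{z,u}(c):=\sum_{i\ne j}c_{ij}\frac{z_j}{z_i}(u_j-u_i).
\end{align}
The linear form $\xi_{z,u}$ gives the derivative of $f_c$ at $z$ in the direction $u$, and it is nonzero for $u\ne0$. Hence
\begin{align}
\mathcal Z:=\{(z,c)\mid z\text{ is a critical point of }f_c\}
\end{align}
is a vector bundle over $T$. It is smooth and irreducible of dimension $m$. We show that $\mathcal Z\to V$ has degree $\delta=\binom{2d-2}{d-1}$, and that its monodromy group is $2$-transitive and contains a transposition. The last two properties rest on the following lemma.

\begin{lemma}\label{LS}
Assume that $z\ne z'$ and $\xi_{z,u}=\xi_{z',u'}\ne0$. Then $w:=z'/z$ is represented by a vector of signs, and $u$ is constant on each of the two sign classes.
\end{lemma}
\begin{IEEEproof}
The coefficients of $c_{ij}$ and $c_{ji}$ give
\begin{align}
u_j-u_i=\frac{w_j}{w_i}(u'_j-u'_i)=\frac{w_i}{w_j}(u'_j-u'_i).\label{SG}
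\end{align}
Thus $w_i^2=w_j^2$ whenever $u'_i\ne u'_j$. These pairs form a connected graph because $u'$ is not constant. Hence $w$ is a vector of signs, and both signs occur. Let $i,i'$ have the same sign, and let $j$ have the other sign. Equation \eqref{SG} for the pair $(i,i')$ gives $u_i-u_{i'}=u'_i-u'_{i'}$. For the pairs $(i,j)$ and $(i',j)$, it gives $u_i-u_{i'}=-(u'_i-u'_{i'})$. Thus $u_i=u_{i'}$.
\end{IEEEproof}

\subsection{The monodromy group}
\noindent{\bf Step 1:}\quad We compute the degree. The same count is known for power flow equations \cite{BB}. We use Kouchnirenko's theorem \cite{Ko}. Suppose that the Newton polytope of a Laurent polynomial has $0$ in its interior, and that no restriction of the polynomial to a proper face has a critical point in the torus. The theorem states that the critical points are then isolated, and that their number with multiplicity is the normalized volume of the polytope.

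Our polytope is the convex hull of the differences $\mathbf e_j-\mathbf e_i$ of the standard basis vectors. Its proper faces correspond to disjoint nonempty index sets $I,J$, and have the vertices with $i\in I$ and $j\in J$. A critical point of $\sum_{i\in I,j\in J}c_{ij}z_j/z_i$ gives both a left and a right null vector of the submatrix $c_{I,J}$. Let $V^\circ$ be the set on which all minors $\det c_{I,J}$ with $|I|=|J|$ and $I\cap J=\emptyset$ are nonzero. On $V^\circ$, every such submatrix, square or not, has full rank, so that the theorem applies.

The facets are given by the partitions $(I,J)$. A facet with $|I|=l$ is a product of two unimodular simplices at lattice distance $1$ from the origin, and it has normalized volume $\binom{d-2}{l-1}$. The number of critical points for $c\in V^\circ$ is therefore
\begin{align}
\sum_{l=1}^{d-1}\binom dl\binom{d-2}{l-1}=\binom{2d-2}{d-1}=\delta .
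\end{align}

\noindent{\bf Step 2:}\quad We show $2$-transitivity. Consider the triples $(z,z',c)$ in which $z\ne z'$ are critical points of $f_c$. When $z'/z$ is not a vector of signs, the $2e$ linear conditions on $c$ are independent by Lemma \ref{LS}. These triples form a vector bundle over an open subset of $T^2$, which is irreducible of dimension $m$. The other pairs $(z,z')$ form a set of dimension $e$, on which the conditions have rank at least $2e-1$ by the same lemma. They give a set of dimension at most $m-e+1<m$, which does not dominate $V$. Hence the variety of ordered pairs of distinct critical points is irreducible over a dense open subset of $V$. This is equivalent to $2$-transitivity.

\noindent{\bf Step 3:}\quad We describe the degenerate critical points. Write $c_{ij}z_j/z_i=a_{ij}+b_{ij}$, with $a$ symmetric and $b$ antisymmetric. The point $z$ is critical exactly when $\sum_jb_{ij}=0$ for all $i$. In that case,
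\begin{align}
f_c(z\exp u)={}&f_c(z)+\frac12\sum_{i\ne j}a_{ij}(u_j-u_i)^2\notag\\
&+\frac16\sum_{i\ne j}b_{ij}(u_j-u_i)^3+\cdots.\label{TAY}
\end{align}
As $a$ varies, the Hessian runs over all quadratic forms on $\mathfrak t$. Let $\mathcal W$ be the set of $(z,[u],c)$ such that $z$ is critical and $u\ne0$ lies in the kernel of the Hessian. It is a vector bundle of rank $m-2e$ over $T\times\mathbb P(\mathfrak t)$. Hence it is irreducible of dimension $m-1$.

Let $\mathcal W^\circ\subset\mathcal W$ be the open subset on which $u$ has distinct entries, the Hessian has corank one, and the cubic term of \eqref{TAY} is nonzero at $u$. It is nonempty, because $b$ can be chosen independently of $a$, and the flow $b_{12}=b_{23}=b_{31}=1$ around a triangle gives the cubic term $(u_2-u_1)(u_3-u_2)(u_1-u_3)$. On $\mathcal W^\circ$, the point $z$ is an isolated critical point of multiplicity $2$. Therefore $\mathcal W\to V$ is generically finite onto its image, whose closure is an irreducible hypersurface $\mathcal B$.

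\noindent{\bf Step 4:}\quad We find a transposition. Let $c$ be a general point of $\mathcal B$. Then $\mathcal B$ is smooth at $c$, all points of $\mathcal W$ above $c$ lie in $\mathcal W^\circ$, and $\mathcal W\to\mathcal B$ is a submersion at each of them. Let $(z,[u],c)$ be such a point. We differentiate the critical point equation along a curve in $\mathcal W$ and pair the result with $u$. The Hessian term vanishes, and we obtain $\xi_{z,u}(\dot c)=0$. Thus the tangent space of $\mathcal B$ at $c$ is $\ker\xi_{z,u}$.

This has two consequences. First, a second degenerate critical point $z'$ would give $\xi_{z,u}=\xi_{z',u'}$ after rescaling $u'$. By Lemma \ref{LS}, $u$ would take only two values, although it has $d\ge3$ distinct entries. Hence $z$ is the only degenerate critical point. Second, all coefficients of $\xi_{z,u}$ are nonzero, so the irreducible equation of $\mathcal B$ involves every variable $c_{ij}$. It divides none of the minors defining $V^\circ$, since each of them omits some variable. Hence the general point $c$ lies in $V^\circ$.

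By Step 1, the fiber of $\mathcal Z$ over $c$ consists of one double point and $\delta-2$ simple points. Since $\mathcal Z$ is smooth at the double point, the local monodromy around $c$ contains a transposition \cite{Harris}. A $2$-transitive group containing a transposition is $\Sym_\delta$.

\noindent{\bf Step 5:}\quad We return to the support function. The monodromy group is the Galois group of the normal closure of $\C(\mathcal Z)/\C(V)$ \cite{Harris}. The Hermitian matrices in $V$ are a real form of $V$. The vector $z(C)$ in \eqref{ZC} maximizes $f_C$ on the unit torus, so it is a critical point of $f_C$. The section $C\mapsto(z(C),C)$ has a Zariski dense image in $\mathcal Z$, and so it embeds $\C(\mathcal Z)$ into the meromorphic functions near $C_0$. The function $v(C)=f_C(z(C))$ satisfies $\partial v/\partial c_{ij}=z_j/z_i$. The algebraic extension $\C(V)(v)$ is closed under differentiation, so it contains all $z_j/z_i$ and equals $\C(\mathcal Z)$. Hence the minimal polynomial of $v$ has degree $\delta$ and Galois group $\Sym_\delta$.\hfill\IEEEQED

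\section{Discussion}\label{S10}
The proposal of \cite{H24}, to remove the inner minimization by a change of divergence, can be carried out with feasible iterates for every classical mixture family. For quantum rate-distortion theory, it cannot be carried out by operations on matrices of the size of the problem. Indeed, the degrees in Theorem \ref{TQ} exceed the size $d^2$ of the states for $d\ge4$ at a fixed slope, and for $d\ge6$ at a regular prescribed distortion. In this range, if the gradient of a convex function on $E$ is computed by such operations, it either takes an infeasible value or misses a relatively open part of the family. The inner minimizations in \cite{H23,HSF2} are thus forced by the shape of the feasible set, rather than by the use of the relative entropy.

Closed-form methods of other kinds do exist, such as the primal-dual method of \cite{HSF1} and the projections for the Bures distance in \cite{AT}. By Theorem \ref{TO} (ii), for $d\ge4$, the worst-case error of any fixed number of such steps grows linearly with the size of the distortion term. Blahut's classical algorithm has no such dependence.

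Our lower bounds concern exact formulas and error bounds that are uniform in the linear term. They do not limit the numerical approximation of an $e$-projection, and our model does not include trigonometric or other special functions. On the classical side, Theorem \ref{TR} pays for its exact steps with a factor $O(L\Lambda)$ in the error bound, compared with \cite{H23,CBA}.

Several questions remain. We do not know whether this factor can be removed, nor whether every classical mixture family has an admissible potential with a formula of polynomial size. Theorem \ref{TQ} gives no bound for qubit channels, and only the bound $6$ for $d=3$. Finally, it is open whether an explicit support function always guarantees a potential with an explicit gradient.

\end{document}
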